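# Cooperative Wideband Sensing under Unknown Power-Law Fading: How Many Users Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many secondary users, each taking $M$ compressive measurements, are needed to find the $K$ occupied bands among $N$. The received powers are unknown and independent, with a power-law tail of index $\gamma$, as path loss produces. The network is interference-limited and $K=\lfloor N^\theta\rfloor$ with $0<\theta<1$. For Gaussian signals and matrices with fixed $M$, order $K^2\log N$ users are known to be necessary. First, we prove that with Gaussian matrices, fixed $M\ge3$ and $\gamma<1$, order $K^{1+2\gamma/(M-1)}\log N$ users are necessary and sufficient. No isotropic design with i.i.d. equal-energy columns does better. Second, we prove that with $\pm1$ matrices, $\gamma<1$ and $2\le M\le\log_2K$, the number is $K^22^{-M}\log N$ up to factors polynomial in $M$. The two standard ensembles therefore have different exponents. We give the corresponding bounds for every $\gamma>0$, and obtain all upper bounds by counting votes.**

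***Index Terms*—Cooperative spectrum sensing; distributed compressive sampling; heavy-tailed fading; sample complexity.**

## I. Introduction

A wideband receiver can afford only a few measurement branches, often far fewer than the number of occupied bands. Cooperation among secondary users (SUs) can make up the difference. Khalfi, Elmaghbub and Hamdaoui [1], building on distributed compressive sensing [2], study SUs that each take $M>1$ Bernoulli measurements of their own faded copy of the spectrum. They argue from the law of large numbers that the occupancy is recovered as the number $J$ of SUs grows.

In [1], the power received from a primary user (PU) decays as a power of distance. That analysis treats the resulting disagreement between SUs as something to average out. But the disagreement also carries information, since an SU that is close to one PU observes almost a single column of its sensing matrix. We ask: *can path loss reduce the number of SUs needed, even though nobody knows the gains?* Two difficulties stand in the way.

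- *Unknown gains:* An SU can notice that some band is dominant, but must decide which one from only $M$ numbers.
- *Limited resolution:* Many bands have nearly parallel columns. A $\pm1$ matrix offers only $2^{M-1}$ directions, however strong the signal is.

We answer the question for independent power-law gains in an interference-limited network with $K=\lfloor N^\theta\rfloor$. Our contributions are as follows.

- For Gaussian matrices and fixed $M\ge2$, we find the optimal $J$ up to constants, except at one parameter pair where a logarithmic gap remains. With the tail given by planar path-loss exponent 4 and eight branches, it is $K^{8/7}\log N$.
- For Bernoulli matrices and $2\le M=O(\log K)$, we find the optimal $J$ up to factors polynomial in $M$. For fixed $M$ it remains of order $K^2\log N$, however heavy the tail.
- For fixed $M$, we extend the Gaussian lower bound to every isotropic design with i.i.d. equal-energy columns.

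Section II gives the model and Section III reviews earlier results. Section IV contains the algorithm, the theorems and their proofs. Section V evaluates the exponents, and Section VI concludes.

## II. Wideband Spectrum Sensing Model

An unknown set $\Omega$ of $K=\lfloor N^\theta\rfloor$ bands is occupied, where $\theta\in(0,1)$ is fixed and $N$ is large. SU $j$ observes

$$y_j=\Psi_jx_j\in\mathbb R^M,\qquad x_{j,n}=\mathbf 1\{n\in\Omega\}\sqrt{G_{j,n}}\,g_{j,n}+w_{j,n}. \tag{1}$$

Here $g_{j,n}\sim\mathcal N(0,1)$, $w_{j,n}\sim\mathcal N(0,N_0)$, and the gains $G_{j,n}$ are copies of a variable $G\ge0$. All these variables and the matrices are independent. For fixed $\gamma,c_1,c_2>0$ we assume

$$c_1t^{-\gamma}\le\Pr(G>t)\le c_2t^{-\gamma},\qquad t\ge1. \tag{2}$$

The left inequality is needed only for $t\le K^{3/\gamma}$, so a cutoff beyond that level is allowed.

For example, let $G=r^{-\alpha}E$, where $E$ is exponential (Rayleigh fading) and $r$ is the distance to a PU placed uniformly in a $D$-dimensional unit ball around the SU. Then (2) holds with $\gamma=D/\alpha$. Independence of the gains is an idealization, which Section IV-D removes from one of our upper bounds.

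Define the interference level $b$ and the quantity $q$ by

$$b=\begin{cases}K^{1/\gamma},&\gamma<1,\\ K\log K,&\gamma=1,\\ K,&\gamma>1,\end{cases}\qquad q=b^{-\gamma}\le\frac1K .$$

We assume that the network is *interference-limited*, meaning $NN_0\le b$.

Let $m(s)=\mathbb E\min(G,s)$. Integrating (2) gives, for $1\le s\le b$ and in the three cases respectively,

$$m(s)\asymp s^{1-\gamma},\quad 1+\log s,\quad 1;\qquad\text{hence } Km(b)\asymp b. \tag{3}$$

The upper estimates on $m(s)$ hold for all $s\ge1$.

The columns $\psi_{j,n}$ are i.i.d. across bands and users. A design is *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$, and *Bernoulli* if they are i.i.d. uniform signs. It is *equal-energy isotropic* if $\|\psi\|^2=M$ and $\mathbb E\psi\psi^T=I$. The Bernoulli design is of this last kind.

The fusion center knows every $(\Psi_j,y_j)$, as well as $K$, $N_0$ and the law of $G$. It does not know the gains. Let $J^*$ be the least $J$ for which some decoder recovers each $\Omega$ with probability at least $2/3$.

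Throughout, $2\le M\le\kappa\log K$ for a fixed $\kappa$. Constants $c,C$ may depend on $\gamma,\theta,c_1,c_2,\kappa$. They depend on $M$ only where $M$ is declared fixed.

## III. Current Approaches and their Limitations

### A. Averaging Across Users

The methods of [1], [2] are based on the statistic $\sum_j\langle y_j,\psi_{j,n}\rangle^2$. The closest quantitative results are due to Ramesh, Murthy and Tyagi [3]. For Gaussian signals and matrices without noise, they prove

$$J^*\asymp (K/M)^2\log\big(K(N-K)\big)\quad\text{when }(\log K)^2\le M<K/2.$$

Their lower bound also holds for smaller $M$. Their upper bound covers subgaussian signals and treats Gaussian and Bernoulli matrices alike. It is extended in [4] to deterministic signals of bounded dynamic range, for Gaussian matrices and $M\gtrsim\log N$. These results do not cover (2).

### B. Fading and Heavy Tails

Fading has been analyzed as a distortion of the effective sensing matrix [5], or assumed to be common to all SUs and estimated [6].

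That a dominant term can be useful is an old idea. It underlies the capture effect in random access [7]. Li [8] uses it to recover supports from $O(K\log N)$ one-bit measurements, by drawing the *matrix* from a heavy-tailed law. His decoder knows which entries are large. In (1) the heavy tail belongs to the unknown signal, and the cost of locating the large entry determines our exponents.

## IV. The Proposed Sensing Technique

### A. Spectrum Recovery by Voting

Set $\tau^2=C_0Mb$ with $C_0$ a large constant, and $\delta=K^{-1/(M-1)}$. Write $y(i)$ for the $i$th coordinate of $y$. An SU with output $y$ and columns $\psi_n$ votes for band $n$ according to one of three rules.

- **Pair rule** (Gaussian or Bernoulli): $\psi_n(1)y(1)\,\psi_n(2)y(2)>0$.
- **Sign rule** (Bernoulli): the $M$ products $\psi_n(i)y(i)$ are all above $\tau$ or all below $-\tau$.
- **Cone rule** (Gaussian): $\|y\|>\tau/\delta$ and $\operatorname{dist}(y,\mathbb R\psi_n)\le\delta\|y\|$.

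For the Gaussian and Bernoulli designs respectively, define

$$L_{\rm G}=\min\big\{K^2,\ b^\gamma K^{2\gamma/(M-1)}\big\},\qquad L_{\rm B}=\min\big\{K^2,\ b^\gamma\max(1,K2^{-M})\big\}.$$

> **Algorithm 1: Occupancy recovery by voting**
>
> **Input:** $(y_j,\Psi_j)$ for $j=1,\dots,J$.
> 1. If the design's $L$ equals $K^2$, choose the pair rule. Otherwise choose the cone rule (Gaussian) or the sign rule (Bernoulli).
> 2. Count the votes received by each band.
> 3. Return the $K$ bands with the most votes.

The running time is $O(JMN)$. With Bernoulli matrices, each SU needs to report at most $M+1$ bits.

### B. Main Results and Correctness of the Proposed Approach

The following theorems are under the assumptions of Section II.

**Theorem 1.** *For the Gaussian design with fixed $M\ge2$, Algorithm 1 recovers $\Omega$ with probability at least $1-1/N$ when $J\ge CL_{\rm G}\log N$. If $(M,\gamma)\ne(2,\frac12)$, then*
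$$J^*\asymp L_{\rm G}\log N .$$

**Theorem 2.** *For the Bernoulli design with $2\le M\le\kappa\log K$,*
$$M^{-C}L_{\rm B}\log N\le J^*\le CM^{2\gamma}L_{\rm B}\log N .$$
*Algorithm 1 attains the upper bound with error probability at most $1/N$.*

**Theorem 3.** *For fixed $M\ge2$ with $(M,\gamma)\ne(2,\frac12)$, every equal-energy isotropic design has $J^*\ge cL_{\rm G}\log N$. The constant does not depend on the column law.*

*Remark 1.* At $(M,\gamma)=(2,\frac12)$, our lower bound in Theorems 1 and 3 is $cK^2$. This leaves a factor $\log N$ open in Theorem 1.

*Remark 2.* Column weights that are constant on each of a bounded number of blocks, as in [1], do not evade these worst-case lower bounds. It suffices to restrict $\Omega$ to the largest block.

*Proof of the upper bounds.* Consider one SU, and suppose that band 1 is occupied and band 2 is vacant. Let $\xi_n\in\{0,1\}$ be the vote for band $n$, and put $\mu_1=\mathbb E\xi_1$ and $\mu_0=\mathbb E\xi_2$. Each band's vote count is binomial. If $\mu_1-\mu_0\ge h>0$, then Chernoff's bound at the midpoint and a union bound give error at most $1/N$ once

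$$J\ge C(\mu_0+h)h^{-2}\log N. \tag{4}$$

Two lemmas let us estimate $h$ and $\mu_0$.

**Lemma 1.** *Let $Q=\sum_{n\in\Omega}G_n+NN_0$. For a large constant $C_1$, we have $\Pr(Q>C_1b)\le0.01$. If $\gamma<2$, then also $\Pr(\|x\|^2>v)\le CKv^{-\gamma}$ for all $v\ge C_1b$.*

*Proof.* The first claim follows from $\Pr(\sum G_n>v)\le Km(v)/v$ and (3).

For the second, $Z=Gg^2$ satisfies
$$\Pr(Z>v)\le Cv^{-\gamma},\qquad K\,\mathbb E\min(Z,v)\le2Km(v)\le v/8,\qquad \mathbb E\min(Z,v)^2\le Cv^{2-\gamma}.$$
Truncation at $v$ and Chebyshev's inequality give $\Pr(\sum_{n\in\Omega} Z_n>v/4)\le CKv^{-\gamma}$. Chebyshev's inequality also gives $\Pr(\|w\|^2>v/4)\le Cb^2/(Nv^2)$. This is at most $CKv^{-\gamma}$ because $v\ge b$ and $b^\gamma\le K^2$. ∎

Define $\Delta(u,v)=\mathbb E[\xi_1-\xi_2\mid x_1=u,\,x_2=v]$ and $z=\sum_{n\ge3}x_n\psi_n$.

**Lemma 2.** *For each rule, $\Delta(u,v)\ge0$ when $|u|\ge|v|$. If $0\le F\le\Delta$ on this region and $F=0$ outside it, then*
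$$\mu_1-\mu_0\ge\mathbb EF(x_1,x_2)-\mathbb EF(x_2,x_1).$$

*Proof.* For the first claim, condition on $x$ with $|x_1|\ge|x_2|$.

*Bernoulli design.* The products $\psi_n(i)y(i)$ are i.i.d. over $i$. Let $a_n$ and $a_n'$ be the probabilities that one such product is above $\tau$ and below $-\tau$. The sum $a_n+a_n'$ does not depend on $n$, so the vote probability $a_n^M+a_n'^M$ increases with $|a_n-a_n'|$. The function
$$D(s)=\Pr(s+z(1)>\tau\mid x)-\Pr(s+z(1)<-\tau\mid x)$$
is odd and nondecreasing. For $n=1,2$ we have $a_n-a_n'=\frac12[D(x_1+x_2)\pm D(x_1-x_2)]$, with the plus sign for $n=1$. Therefore

$$(a_1-a_1')^2-(a_2-a_2')^2=D(x_1+x_2)D(x_1-x_2)\ge0. \tag{5}$$

The pair rule is the case of two rows and $\tau=0$. There, the difference of the vote probabilities is half of (5).

*Gaussian design.* Put $\rho_n=x_n/\|x\|$. The pair rule has vote probability $\frac12+\frac2{\pi^2}\arcsin^2\rho_n$, so

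$$\mathbb E[\xi_1-\xi_2\mid x]\ge\tfrac2{\pi^2}(\rho_1^2-\rho_2^2)\ge0. \tag{6}$$

For the cone rule, condition also on $y$. Then $\psi_n$ is proportional to $\zeta+\rho_n(1-\rho_n^2)^{-1/2}y/\|x\|$, with $\zeta$ standard normal. Increasing $|\rho_n|$ stochastically increases the absolute component along $y$ and leaves the independent orthogonal component unchanged. So it increases the vote probability.

The second claim is immediate if $N_0=0$. Otherwise let $f_1,f_0$ be the densities of $x_1,x_2$. Since $f_1$ is a mixture of centered Gaussians of variance at least $N_0$, the ratio $f_1(u)/f_0(u)$ increases with $|u|$. Exchanging the two columns shows that $\Delta(v,u)=-\Delta(u,v)$. Hence
$$\mu_1-\mu_0=\iint_{|u|>|v|}\Delta(u,v)\,[f_1(u)f_0(v)-f_1(v)f_0(u)]\,du\,dv .$$
The bracket is nonnegative, so replacing $\Delta$ by $F$ gives the claim. ∎

*The pair rule.* For $|u|\ge2|v|$ we claim that $\Delta(u,v)\ge c\min(1,u^2/b)$.

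In the Gaussian case this follows from (6), since $\sum_{n\ge3}x_n^2\le Cb$ with probability at least $1/2$. In the Bernoulli case, (5) and Jensen's inequality give $\Delta\ge\frac12\Pr(|z(1)|<|u|/2)^2$. Given the gains, $z(1)$ is a centered Gaussian of variance at most $Q$, so Lemma 1 gives the claim.

Lemma 2 and (3) now yield
$$\mu_1-\mu_0\ge c\big[\mathbb E\min(1,x_1^2/b)-5N_0/b\big]\ge c'/K,$$
because $N_0/b\le1/N$. By (4), $CK^2\log N$ SUs suffice.

*The sign and cone rules: the gap.* These rules are used only when $L<K^2$. This forces $\gamma<2$, and for the sign rule it also forces $2^{-M}<Kq$.

Put $\tau_1=2\tau$ for the sign rule and $\tau_1=C\tau/\delta$ for the cone rule. Let $p=\tau_1^{-2\gamma}$, which is at least $K^{-3}$.

Suppose $|u|>\tau_1$ and $|v|\le\sqrt b$. By Lemma 1 and Markov's inequality, $\|z+v\psi_2\|\le\tau$ with probability at least $0.97$. For the cone rule, also $\|u\psi_1\|>2\tau/\delta$ with probability at least $0.99$. So $\xi_1=1$ with probability at least $0.96$.

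Both bands receive a vote only if $\psi_2=\pm\psi_1$ (sign rule), or if their lines are within angle $4\delta$ (cone rule). Either event has probability at most $1/2$. Thus $\Delta(u,v)\ge0.96-0.04-0.5\ge0.4$. Lemma 2 and (2) give

$$\mu_1-\mu_0\ge cp-2e^{-N/2}\ge c'p. \tag{7}$$

*The sign and cone rules: false votes.* An SU votes only on an event $\Gamma$, namely $\{|y(1)|>\tau\}$ or $\{\|y\|>\tau/\delta\}$ respectively.

For the sign rule, Lemma 1 and Hoeffding's inequality give
$$\Pr(\Gamma)\le CKq+2e^{-\tau^2/(2C_1b)}\le CKq+2^{-M}\le C'Kq .$$
For the cone rule, $y=\|x\|\zeta$ with $\zeta$ standard normal and independent of $x$. Conditioning on $\zeta$ gives
$$\Pr(\Gamma)\le CKp+\Pr(\|\zeta\|^2>c\delta^{-2})\le C'Kp .$$

All columns receiving votes from one SU lie in a single member of a fixed family of cells. For the sign rule, the cells are the pairs $\{\pm\psi\}$, of probability $\varepsilon=2^{1-M}$. For the cone rule, they are the double cones of half-angle $3\delta$ around a $\delta$-net of the sphere, of probability $\varepsilon\le C\delta^{M-1}$.

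There are $N^{O(1)}$ cells. By Chernoff's bound, with probability at least $1-N^{-4}$ each contains at most $C(N\varepsilon+\log N)$ columns. The vacant bands receive $(N-K)\mu_0$ votes in expectation, so

$$\mu_0\le C\Big(\varepsilon+\frac{\log N}N\Big)\Pr(\Gamma)+CN^{-4}. \tag{8}$$

For the cone rule, this gives $\mu_0\le Cp$, where $p\asymp1/L_{\rm G}$. For the sign rule, it gives $\mu_0\le Cq\max(1,K2^{-M})$, where $p\asymp M^{-\gamma}q$. Substituting these bounds and (7) into (4) proves both upper bounds. ∎

### C. Optimality of the Proposed Approach

The lower bounds reveal the *values* of the large gains to the decoder but hide their *positions*. We bound separately the information carried by one strong band and by the weak bands together. We then show that half of the occupied bands act as Gaussian noise for the other half.

Put $d=(M-1)/2$, and let $\varphi$ be the standard normal density on $\mathbb R^M$. In Lemmas 3 and 4, $\Psi$ has $k$ columns and $\zeta\sim\mathcal N(0,I)$ is independent noise.

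**Lemma 3 (one strong band).** *Let $u=\sqrt R\,g\,\psi_\pi+\zeta$ with $\pi$ uniform on $\{1,\dots,k\}$. Take $g$ standard normal for the Gaussian design, and a uniform sign for an equal-energy isotropic design. Then*
$$I(\Psi;u)\le\log(1+\Lambda(R)/k),\qquad\Lambda(R)=C_M(1+R)^d .$$
*For the Bernoulli design one may instead take $\Lambda(R)=2^M$.*

*Proof.* Let $f(\cdot|\psi)$ be the output density when the selected column is $\psi$, and let $\bar f=\mathbb Ef(\cdot|\psi)$. We use the soft-covering step of [9]. By symmetry take $\pi=1$, and apply Jensen's inequality to the other columns:
$$I(\Psi;u)=\mathbb E\log\frac{\sum_lf(u|\psi_l)}{k\bar f(u)}\le\log\Big(1+\frac{\Lambda_0}k\Big),\qquad\Lambda_0=\int\frac{\mathbb Ef(u|\psi)^2}{\bar f(u)}\,du .$$
For the Bernoulli design, $f\le2^M\bar f$, so $\Lambda_0\le2^M$.

For any equal-energy design, partition the sphere into $C_M(1+R)^d$ cells of diameter at most $R^{-1/2}$. Each cell $S$ satisfies $\bar f\ge\Pr(S)\,\mathbb E[f|S]$, so it contributes at most $\int\mathbb E[f^2|S]/\mathbb E[f|S]$ to $\Lambda_0$. This is at most $e$, by joint convexity of $(s,t)\mapsto s^2/t$ and the identity $\int\varphi(u-a)^2/\varphi(u-a')\,du=e^{\|a-a'\|^2}$.

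For the Gaussian design, append $a=|g|\,\|\psi_\pi\|$ to the output, which can only increase the information. Write $\psi=r\omega$ with $\|\omega\|=1$. Let $p(a|r)$ and $p(a)$ be the conditional and marginal densities of $a$. For the enlarged output,
$$\frac f{\bar f}=\frac{p(a|r)}{p(a)}\cdot\frac{\cosh(\sqrt R\,a\langle u,\omega\rangle)}{\mathbb E_{\omega'}\cosh(\sqrt R\,a\langle u,\omega'\rangle)} .$$
Put $\lambda=\sqrt R\,a\|u\|$. The cap $\{\omega':\langle u,\omega'\rangle\ge\frac{\lambda}{1+\lambda}\|u\|\}$ has measure at least $c_M(1+\lambda)^{-d}$. Hence the second factor is at most $C_M(1+\lambda)^d$. Since $1+\lambda\le(1+R)(1+a)^2(1+\|\zeta\|)$,
$$\Lambda_0\le C_M(1+R)^d\int_0^\infty(1+a)^{2d}\,\frac{\mathbb E_rp(a|r)^2}{p(a)}\,da .$$

It remains to see that the integral is finite. Here $p(a|r)\propto r^{-1}e^{-a^2/2r^2}$ and $r\sim\chi_M$. On $[0,1]$ we have $p(a)\ge c_M$, and $\int\mathbb E_rp(a|r)^2da\le C\,\mathbb Er^{-1}<\infty$. As $a\to\infty$, Laplace's method gives $p(a)=e^{-a+O(\log a)}$ and $\mathbb E_rp(a|r)^2=e^{-\sqrt2a+O(\log a)}$. ∎

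**Lemma 4 (weak bands).** *Let $x$ be a uniformly random signed permutation of a fixed vector in $\mathbb R^k$, and let $y=\Psi x+\zeta$.*

*(a) For the Gaussian design, $I(\Psi;y)\le M^2(1+\|x\|^2)^{M+2}/k$.*

*(b) For an equal-energy isotropic design, if $\max_lx_l^2\le1/(24M)$, then $I(\Psi;y)\le(1+24M\|x\|^2)^2/k$.*

*Proof.* Let $f_\Psi$ be the density of $y$ given $\Psi$, and let $\bar f=\mathbb Ef_\Psi$. Then $I(\Psi;y)\le\chi^2:=\mathbb E\int(f_\Psi-\bar f)^2/\bar f$.

(a) Let $x'$ be an independent copy of $x$. Put $v=1+\|x\|^2$ and $\rho=\langle x,x'\rangle/v$. The density $\bar f$ is $\mathcal N(0,vI)$, and a Gaussian integral in each row gives $1+\chi^2=\mathbb E(1-\rho)^{-M}$, as in [10]. We have $\mathbb E\rho=0$, $\mathbb E\rho^2\le1/k$ and $|\rho|\le1-1/v$. Taylor's theorem gives $(1-\rho)^{-M}\le1+M\rho+M^2v^{M+2}\rho^2$, which proves (a).

(b) Put $\sigma=M\|x\|^2$, and suppose first that $\sigma\le1/12$. Jensen's inequality gives $\bar f\ge e^{-\sigma/2}\varphi$.

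Work in $\mathcal H=L^2(dy/\varphi)$, where the translates $e_u=\varphi(\cdot-u)$ satisfy $\langle e_u,e_v\rangle_{\mathcal H}=e^{\langle u,v\rangle}$. Differentiating twice in direction $a$ in each variable gives
$$\|\partial_a^2e_u\|_{\mathcal H}^2\le\|a\|^4(2+4\|u\|^2+\|u\|^4)e^{\|u\|^2}\le2\|a\|^4e^{3\|u\|^2}.$$
Consequently,

$$\big\|\tfrac12(e_{z+a}+e_{z-a})-e_z\big\|_{\mathcal H}\le\|a\|^2e^{3\|a\|^2+3\|z\|^2}. \tag{9}$$

Let $z_l=\Psi x-x_l\psi_l$. For fixed columns and magnitudes, $z_l$ is a sum of vectors with independent signs whose squared lengths total at most $\sigma$. Writing $e^{3\|z\|^2}=\mathbb E_\zeta e^{\sqrt6\langle\zeta,z\rangle}$ and using $\cosh s\le e^{s^2/2}$, we get
$$\mathbb E_{\rm signs}\,e^{3\|z_l\|^2}\le(1-6\sigma)^{-1/2}\le\sqrt2.$$

The function $h_l=\mathbb E_xe_{z_l}$ does not depend on $\psi_l$. Since $M\,\mathbb Ex_l^2=\sigma/k$, inequality (9) gives $\|f_\Psi-h_l\|_{\mathcal H}\le\sqrt2e^{3\sigma}\sigma/k$. The Efron–Stein inequality [11], applied at each $y$, now gives
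$$\chi^2\le e^{\sigma/2}\sum_l\mathbb E\|f_\Psi-h_l\|_{\mathcal H}^2\le4\sigma^2/k .$$

For general $\sigma$, sort the magnitudes and deal them cyclically into $n_0=\lceil24\sigma\rceil\le k$ groups. Each group has at least $k/(2n_0)$ entries, and its value of $M\|x\|^2$ is at most $\sigma/n_0+1/24\le1/12$.

Reveal which positions belong to each group. The groups $(\Psi^{(i)},x^{(i)})$ are then independent. Apply the chain rule, and in its $i$th term reveal all the other groups. This gives
$$I(\Psi;y)\le\sum_iI(\Psi^{(i)};\Psi^{(i)}x^{(i)}+\zeta)\le n_0^2/k.\qquad∎$$

**Lemma 5 (interference floor).** *For the Gaussian design or an equal-energy isotropic design, let $T$ be the least eigenvalue of $\sum_{l\in B}G_l\psi_l\psi_l^T$, where $|B|\ge K/2$. Put $\nu=\min(\gamma,1)/2$. For some constant $c_0\in(0,1]$, the variable $U=\max(1,c_0b/T)$ satisfies*
$$\Pr(U>u)\le M\exp(-cu^\nu/M),\qquad1\le u\le b .$$

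*Proof.* We use the matrix Chernoff bound [12, Thm. 1.1]. If independent $M\times M$ matrices satisfy $0\preceq X_l\preceq RI$ and $\sum\mathbb EX_l\succeq\mu I$, then $\Pr(\lambda_{\min}(\sum X_l)\le\mu/2)\le Me^{-\mu/(8R)}$.

Take $s=b/u$ and $X_l=\min(G_l,s)\psi_l\psi_l^T\mathbf 1\{\|\psi_l\|^2\le2M\}$. We may use $R=2Ms$ and $\mu=Km(s)/4$. In the Gaussian case this is because $\Pr(\chi^2_{M+2}\le2M)\ge1/2$.

Concavity of $m$ and (3) give $Km(s)\ge cb/u$. Also $Km(s)/s\ge cu^\nu$, since (3) bounds it below by $cu^\gamma$, $cu/(1+\log u)$ and $cu$ in the three cases. ∎

*Proof of the lower bounds in Theorems 1–3.* Let $k=\lfloor K/2\rfloor$. Take $\Omega=A\cup B$, where $B$ is a known set of $K-k$ bands and $A$ is a uniform $k$-subset of the rest. The entropy of $A$ is of order $K\log N$.

Reveal the noise vectors and the gains on $B$. The users are independent given $A$, so Fano's inequality gives

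$$J^*\ge cK\log N/I_1, \tag{10}$$

where $I_1$ is the information that one SU's data carry about $A$.

*Step 1: Extracting Gaussian noise.* By Lemma 5, the event $U>b$ has probability at most $Me^{-c\sqrt K/M}$. It therefore contributes $o(1/K)$ to $I_1$, and we restrict to $U\le b$ from now on. On this event, Lemma 5 bounds each fixed moment of $U$ by $M^C$.

Condition on the columns and gains in $B$, and put $t=c_0b/U\le T$. The bands in $B$ contribute a centered Gaussian vector whose known covariance is at least $tI$. The observation can thus be simulated from
$$y'=\Psi_Ax_A+\sqrt t\,\zeta,\qquad x_l=\sqrt{G_l}\,g_l .$$
Moreover, $I(A;y'\mid\Psi)\le I(A,\Psi;y')=I(\Psi_A;y')$.

*Step 2: Separating strong and weak bands.* Put $Z_l=G_l$ for the Gaussian design and $Z_l=x_l^2$ otherwise. In both cases $\Pr(Z_l>v)\le Cv^{-\gamma}$ for all $v>0$.

Call $l\in A$ *strong* if $Z_l>s:=t/(48M)$, and let $\ell$ be the number of strong bands. Reveal the strong values $Z_l$ and the weak magnitudes $|x_l|$, without their positions. These data are independent of $\Psi_A$, so conditioning on them cannot decrease $I(\Psi_A;y')$.

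Now reveal each strong term separately, with noise variance $t/(2\ell)$, and the sum of the weak terms, with noise variance $t/2$. Call these outputs $u_1,\dots,u_{\ell+1}$. One can simulate $y'$ from them. If $\pi_i$ is the position of the $i$th strong term, the chain rule gives
$$I(\Psi_A;u_1,\dots,u_{\ell+1})\le\sum_iI(\Psi_A,\pi_{<i},u_{<i};u_i).$$

Given $(\Psi_A,\pi_{<i},u_{<i})$, the law of $u_i$ depends only on the $k-i+1$ unused columns, which are i.i.d. The $i$th term is therefore the information in Lemma 3, or in Lemma 4 if $i=\ell+1$, with that many columns. The last term vanishes if $\ell=k$. Since $i(k-i+1)\ge k$ for $1\le i\le k$, the total is at most

$$\sum_{l\ \rm strong}\log\Big(1+\frac{\ell\,\Lambda(2\ell Z_l/t)}k\Big)+\frac{\ell+1}k\,M^2(1+CMUY)^{\beta}. \tag{11}$$

Here $Y=b^{-1}\sum_{l\in A}\min(G_l,b)(1+g_l^2)$. The exponent is $\beta=M+2$ for the Gaussian design and $\beta=2$ otherwise.

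*Step 3: The weak bands.* The sum $b^{-1}\sum_l\min(G_l,b)$ has independent terms in $[0,1]$ and bounded mean, so each of its moments is bounded. By Minkowski's inequality, conditionally on the gains, the same holds for $Y$.

Given $U$, the count $\ell$ is binomial with mean at most $C(MU)^\gamma Kq\le C(MU)^\gamma$. By Hölder's inequality, the last term of (11) has mean at most $M^C/K$ for the Bernoulli design. For all designs with fixed $M$, its mean is at most $C/K$.

*Step 4: The strong bands, Bernoulli design.* We use $\log(1+\lambda v)\le\lambda\log(1+v)$ for $\lambda\ge1$. The sum in (11) is at most
$$\ell^2\log(1+2^M/k)\le C\ell^2M\min(1,2^M/K).$$
Also $\mathbb E[\ell^2\mid U]\le C(MU)^{2\gamma}Kq$. Therefore
$$I_1\le M^C\big[K^{-1}+Kq\min(1,2^M/K)\big]\le M^{C'}K/L_{\rm B}.$$
With (10), this proves Theorem 2.

*Step 5: The strong bands, fixed $M$.* Put $H(Z)=\log(1+\max(1,Z/b)^d/K)$. Each summand in (11) is at most $C(\ell U)^{d+1}H(Z_l)$.

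Given $U$, the number of strong bands other than $l$ is binomial and independent of $Z_l$. So the sum has conditional mean at most $CU^CK\,\mathbb E[H(Z);Z>s]$. Integration by parts gives
$$\mathbb E[H(Z);Z>s]\le\frac{CU^\gamma q}K+Cq\int_1^\infty R^{-\gamma-1}\min(1,R^d/K)\,dR .$$

If $d\ne\gamma$, splitting at $R=K^{1/d}$ bounds the integral by $C(K^{-1}+K^{-\gamma/d})$. Since $q\le1/K$,
$$I_1\le C\big[K^{-1}+Kq\,K^{-\gamma/d}\big]\le C'K/L_{\rm G}.$$

If $d=\gamma$, the integral is $O(K^{-1}\log K)$, and the strong bands contribute $O(q\log K)$. This is $O(1/K)$ when $\gamma\ge1$. The only remaining case is $(M,\gamma)=(2,\frac12)$, where $I_1\le C(\log K)/K$.

Inequality (10) now proves Theorems 1 and 3 and Remark 1. ∎

### D. Primary Users at Fixed Positions

The subquadratic upper bound survives when geometry makes the gains dependent.

**Proposition 1.** *Fix $M\ge2$ and $\alpha>2$, and put $\gamma=2/\alpha$. Place the $K$ PUs in the unit square at mutual distances at least $c_3/\sqrt K$, for a fixed $c_3>0$, and place the SUs independently and uniformly. Let $G_{j,n}=r_{j,n}^{-\alpha}E_{j,n}$, where $r_{j,n}$ is the distance from SU $j$ to PU $n$ and the $E_{j,n}$ are i.i.d. unit exponentials. Assume $NN_0\le b$ and Gaussian matrices.*

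*For a small constant $\eta>0$, voting by the cone rule with $\delta^{M-1}=\eta/K$ recovers $\Omega$ with probability at least $1-1/N$ from $CK^{1+2\gamma/(M-1)}\log N$ SUs. No position needs to be known.*

*Proof.* Counting PUs in annuli shows that $\sum r^{-\alpha}\le Cb$, where the sum omits the PU nearest to the SU. Put $p=(\delta/\tau)^{2\gamma}$.

An SU lies within distance $(\delta/\tau)^{\gamma}$ of a given PU with probability at least $cp$. That PU is then the nearest one. With probability bounded below, its term in $y$ has norm above $2\tau/\delta$ and the remainder has norm at most $\tau$. So every occupied band has vote probability at least $cp$.

Next write $y=\|x\|\zeta$. For each PU, $\Pr(r^{-\alpha}Eg^2\|\zeta\|^2>v)\le Cv^{-\gamma}$. The energy of the noise and of all PUs but the nearest, divided by $b$, has bounded moments of every order. A union bound and Markov's inequality give $\Pr(\Gamma)\le CKp$.

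For large $N$, neither constant depends on $\eta$. By (8), $\mu_0\le(C\eta+o(1))p\le cp/2$ when $\eta$ is small. Chernoff's bound then shows that $Cp^{-1}\log N$ SUs suffice. ∎

## V. Performance Evaluation

Table I lists the exponent $e$ in $J^*\asymp K^e\log N$. The entries follow from Theorems 1 and 2. They are asymptotic, and we report no simulations.

**Table I. Optimal exponent of $K$.**

| Tail index and example | Gaussian, $M=3$ | Gaussian, $M=4$ | Gaussian, $M=8$ | Bernoulli, fixed $M$ |
|---|---|---|---|---|
| $\gamma=1/2$ (plane, $\alpha=4$) | 3/2 | 4/3 | 8/7 | 2 |
| $\gamma=2/3$ (plane, $\alpha=3$) | 5/3 | 13/9 | 25/21 | 2 |
| $\gamma=3/2$ (space, $\alpha=2$) | 2 | 2 | 27/14 | 2 |
| $\gamma\ge2$ | 2 | 2 | 2 | 2 |

The exponents have a simple interpretation. Singling out one of $K$ random directions in $\mathbb R^M$ takes angular precision $K^{-1/(M-1)}$. A band must therefore exceed the interference power by a factor $K^{2/(M-1)}$, which happens at one SU in about $b^\gamma K^{2\gamma/(M-1)}$.

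With $\pm1$ columns and $M\le\log_2K$, the dominant band shares its direction with about $K2^{1-M}$ other occupied bands, whatever its power. For $\gamma<1$, the number of SUs thus falls exponentially in $M$, up to polynomial factors. It becomes nearly linear in $K$ at $M\approx\log_2K$.

## VI. Conclusions

Unknown power-law fading can remove the quadratic cost of cooperative sensing with few branches. In the interference-limited model with independent gains, the saving is set by the tail index and by how finely the columns resolve directions. Voting attains it, up to the factors stated in Theorems 1 and 2. For a fixed number of branches, Gaussian matrices can lower the exponent of $K$, while Bernoulli matrices cannot.

Our lower bounds do not cover the fixed geometry of Section IV-D, anisotropic or heavy-tailed designs, or sign matrices composed with a Fourier transform.
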